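# Can One Scheduler Serve Every Stationary Source? Data Freshness and Log-loss Inference with Receiver Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time inference of a stationary finite-alphabet source, not necessarily Markovian. Features are sent from an unlimited buffer over a channel with i.i.d. transmission times of mean $\mu$ and finite variance $\sigma^2$. The receiver keeps all delivered features and predicts the current one under log-loss. The error is then not a function of the Age of Information (AoI), and an AoI-optimal schedule can be worse than the best schedule by an unbounded factor. We show that a good schedule nevertheless does not have to be fitted to the source. One policy, which sends a uniformly chosen feature from each block of slots, has at most $5+2\sqrt2\,\sigma/\mu$ times the error of the best signal-agnostic policy, for every such source. This holds even if the receiver does not know the source distribution. Within the same factor, the optimal error equals the Legendre transform of the source's distortion-rate function, evaluated at this policy's average AoI. In the limit of short slots, the best factor that any one policy can guarantee lies between $1+\Delta^*/\mu$ and $1+4\Delta^*/\mu$, where $\Delta^*$ is the minimum average AoI of the channel. We give corresponding guarantees for generate-at-will updating, and for multiple sources with separate receivers and a common transmission time distribution. For arbitrary targets other than the current feature, we prove that no multiplicative guarantee of this kind exists.

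**Index Terms.** Age of Information, remote inference, non-Markovian sources, universal scheduling, rate-distortion theory.

## I. Introduction

Networked systems must often predict the present state of a process from features that arrive late. The Age of Information (AoI) [3], the time since the freshest delivered feature was generated, is the usual measure of this lateness. Its appeal is that a network can optimize it without knowing the data. For Markov sources this is well founded, because the conditional entropy of the current state is a non-decreasing function of the AoI [4].

Shisher and Sun [1] showed that practical data can be far from Markovian, and that the error of a predictor fed with one feature can then be non-monotonic in the AoI. They introduced the "selection-from-buffer" model, in which stale features may be sent on purpose, and found the optimal schedule for a known error curve. For non-Markovian data, however, one feature is not a sufficient statistic. A receiver that keeps earlier features can do better, and its error depends on the whole pattern of generation times. This raises two questions. Does the AoI still control the error? How much must the scheduler know about the source?

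We answer both questions, up to a factor that depends only on the channel, for log-loss prediction of the current feature of any stationary finite-alphabet source. Throughout, transmission times are i.i.d. with finite variance, and schedulers do not observe the data values. The contributions are as follows.

- We prove a *freshness inequality* for a policy that selects features from the buffer at random. Its best constant is exactly the policy's average AoI (Theorem 1). The error is therefore at most a concave, non-decreasing function of the average AoI, determined by the distortion-rate function of the source (Theorem 2). An additive bound holds for bounded losses under an approximate Markov condition on the target (Theorem 3).

- Our main result is that this policy is within a factor $5+2\sqrt2\,\sigma/\mu$ of optimal **for all sources simultaneously**, on the same channel (Theorem 4). The factor does not depend on the alphabet, the memory, or the mixing rate of the source.

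- A policy that sends only fresh features, at random times, has a guarantee of the same order (Theorem 5). For constant transmission times, a transmitter buffer can thus reduce the optimal log-loss by a factor of at most $8.5$.

- In the limit of short slots, the unavoidable price of not knowing the source is $\Theta(\Delta^*/\mu)$, where $\Delta^*$ is the minimum average AoI. For arbitrary targets, the price is unbounded (Theorem 6).

- For several sources with separate receivers and a common transmission time distribution, scheduling reduces to choosing one update period per source, at a cost of the same order (Theorem 7).

### A. Related Works

Optimal sampling for monotonic AoI functions was obtained in [4], [5]. Sun and Cyr [4] considered the conditional entropy given all delivered samples. They treated Markov sources and noted that this quantity is otherwise not a function of the age. Non-monotonic AoI functions were optimized in [1], [2] for receivers that use one feature. Receiver memory was studied for a non-Markovian source in [6], and for correlated Wiener processes in [7], where schedules with equal ages are shown to have different errors. Near-optimality of AoI-based scheduling for correlated Wiener processes was shown in [8]. We know of no earlier multiplicative guarantee that covers all stationary finite-alphabet sources.

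Random sampling is a classical remedy for aliasing [9]. The idea that a random sample acts as an unbiased test point, so that prediction errors can be charged to a bounded information budget, appears in label-efficient prediction [10] and in Montanari's analysis of sparse observations [11]. Delayed prediction was studied in [12]. Closest to Theorem 1 are two further works. Gorle and Weissman [13] relate causal excess loss under Poisson sampling to a divergence between observation laws. Chandgotia and Weiss [14] bound the conditional entropy given a return-time set by a multiple of the entropy rate. Theorem 1 uses this type of chain-rule argument, adds queueing delay, and identifies the constant with the AoI. The principal new step is the converse in Lemma 1, which turns an additive bound into a multiplicative one.

## II. Information-theoretic Measures for Inference with Memory

### A. System Model

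The features $\{X_t,t\in\mathbb Z\}$ form a stationary process on a finite alphabet $\mathcal X$, with distribution $P$. We write $[n]=\{1,\dots,n\}$, $X^n=(X_1,\dots,X_n)$, and $X_R=(X_s)_{s\in R}$. Logarithms are natural unless stated otherwise.

We use the selection-from-buffer model of [1]. Packet $i$ carries the feature generated in slot $G_i\ge1$, with its time stamp. It is submitted in slot $S_i\ge G_i$ and delivered in slot $D_i=S_i+T_i\le S_{i+1}$. The $T_i$ are i.i.d. copies of a positive integer variable $T$ with mean $\mu$ and variance $\sigma^2<\infty$.

A *signal-agnostic policy* chooses $(G_i,S_i)$ as a function of $T_1,\dots,T_{i-1}$ and a random seed. The seed, the transmission times, and the data are mutually independent. Let $\Pi$ be the set of these policies, with no limit on the buffer size. A policy is *generate-at-will* if $G_i=S_i$ for all $i$.

In slot $t$, the set of delivered time stamps, the receiver's knowledge, and the AoI are
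$$
R_t=\{G_i:D_i\le t\}\subseteq[t-1],\qquad W_t=(R_t,X_{R_t}),\qquad \Delta(t)=t-\max R_t,
$$
where $\max\emptyset=0$.

Let $\beta^*>0$ be the root of $\mathbb E[(T-\beta)_+^2]=\beta^2$, and put $\Delta^*=\mu+\beta^*$. This is the minimum average AoI of the channel in continuous time [4, Theorem 1], [5]. Only its definition is used in our proofs. Since $T^2\le(T-\beta)_+^2+2\beta T$, we have $(\Delta^*)^2\ge2\mu^2+\sigma^2$. Together with the Cauchy–Schwarz inequality, this gives
$$
\sqrt{\mathbb E[T^2]}\le\Delta^*,\qquad 2\mu+\sqrt2\,\sigma\le2\Delta^*. \tag{1}
$$

### B. Inference Error

In each slot the receiver outputs a distribution for $X_t$ and pays the log-loss. The error of the Bayes receiver and its optimal value are
$$
\mathrm{err}(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nH(X_t|W_t),\qquad \mathrm{err}_{\rm opt}=\inf_{\pi\in\Pi}\mathrm{err}(\pi). \tag{2}
$$
The infimum is taken separately for each source, so the competing policies may be designed for $P$. For a fixed set $R$, let $h(t|R)=H(X_t|X_R)$. By independence, $H(X_t|W_t)=\mathbb E[h(t|R_t)]$.

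### C. The AoI Function of a Source

A *description* of $X^n$ is a finite-valued random variable $M$ obtained by passing $X^n$ through a channel. The distortion-rate function under log-loss (cf. [15]) is
$$
\mathcal D(\rho)=\inf\Big\{\frac1n\sum_{t=1}^nH(X_t|M):\ n\ge1,\ I(X^n;M)\le n\rho\Big\}.
$$
We call its Legendre transform the *AoI function of the source*:
$$
p_X(\delta)=\inf_{\rho\ge0}\{\mathcal D(\rho)+\delta\rho\}=\inf_{n,M}\frac1n\Big[\sum_{t=1}^nH(X_t|M)+\delta I(X^n;M)\Big]. \tag{3}
$$
It is concave and non-decreasing in $\delta\ge0$ for every source.

If consecutive blocks are described through independent channels, the mutual information of the joint description is at most the sum over the blocks. The infimum over $M$ of the bracket in (3) is thus subadditive in $n$. By Fekete's lemma, the infimum over $n$ is also the limit as $n\to\infty$.

## III. Interpretation of Freshness for Non-Markovian Sources

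A small AoI alone does not ensure a small error. Let $q\ge2$ and $X_t=Z_{t\bmod q}$, where $Z_0,\dots,Z_{q-1}$ are independent fair bits; a similar example appears in [14]. A policy that sends every $q$-th feature sees only one of these bits and has error $(1-1/q)\log2$. Yet $\mathrm{err}_{\rm opt}=0$. When $T\equiv q$, the AoI-optimal zero-wait policy is of this form.

### A. A Freshness Inequality

Call a real function $F$ on the subsets of $[n]$ an *information measure* if $F(\emptyset)=0$ and $F(R)\le F(R')$ whenever $R\subseteq R'$. Examples are $H(X_R)$, $I(X_R;M)$, and the divergence $\mathrm{KL}(P_R\|Q_R)$ between the marginals of two distributions on $R$. Write
$$F(t|R)=F(R\cup\{t\})-F(R).$$

**Definition 1 ($\kappa$-Fresh Policy).** A policy is *$\kappa$-fresh* if there is an integer $\Lambda\ge1$ such that the sets $V_t=\{s\in R_t:s\le t-\Lambda\}$ satisfy
$$
\sum_{t=1}^n\mathbb E[F(t|V_t)]\le\kappa F([n]) \tag{4}
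$$
for every $n$ and every information measure $F$. When $\Lambda=1$, we have $V_t=R_t$.

> **Algorithm 1: Random Selection-from-Buffer ($\pi_{\rm rs}$)**
>
> 1. Set $K=\lceil\mu+\sigma/\sqrt2\,\rceil$ and $D_0=0$. Block $j$ consists of slots $(j-1)K+1,\dots,jK$.
> 2. Draw $G_j$ uniformly from block $j$, independently of everything else.
> 3. Submit $X_{G_j}$ in slot $S_j=\max\{jK,D_{j-1}\}$.

The policy depends only on $\mu$ and $\sigma$. If $T$ is constant, a buffer of $T$ features suffices. Otherwise, the selected features wait in a first-come, first-served queue.

**Theorem 1.** *The following hold.*

*(a) The time-average AoI of a $\kappa$-fresh policy is at most $\kappa$.*

*(b) Let $\bar\Delta$ be the time-average AoI of $\pi_{\rm rs}$. Then $\pi_{\rm rs}$ is $\bar\Delta$-fresh with $\Lambda=1$, and*
$$
K\le\bar\Delta\le2\mu+\sqrt2\,\sigma\le2\Delta^*. \tag{5}
$$

*Proof.* See Appendix A. ∎

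Thus the average AoI is a lower bound on the constant in (4) for every policy, and random selection meets this bound with equality.

### B. Inference Error vs. Average AoI

A trained receiver holds a model $Q$ of the source instead of $P$. Let $Q$ be a distribution on infinite sequences that gives positive probability to every finite word. Let $\mathrm{err}(\pi,Q)$ be the time-average expected log-loss, defined by a limit superior as in (2), of the receiver that outputs $Q(X_t=\cdot\,|X_{V_t})$.

**Theorem 2.** *Let $\pi$ be $\kappa$-fresh, and let the source be stationary with a finite alphabet. Then:*

*(a) $\mathrm{err}(\pi)\le p_X(\kappa)$.*

*(b) $\mathrm{err}(\pi,Q)\le p_X(\kappa)+\kappa\limsup_n\frac1n\mathrm{KL}(P_{[n]}\|Q_{[n]})$.*

*(c) There is a model $Q^*$, depending only on $\mathcal X$, such that $\mathrm{err}(\pi,Q^*)\le p_X(\kappa)$ for every stationary source on $\mathcal X$.*

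*Proof.* See Appendix B. ∎

The divergence rate in (b) is the excess loss of $Q$ in next-step prediction from the complete past. Under $\pi_{\rm rs}$, the channel amplifies this modeling error by at most the average AoI.

Part (a) can be nearly an equality. If $X_t$ consists of the last $w$ terms of a sequence of independent fair bits, then $H(X_t|W_t)=\mathbb E[\min\{\Delta(t),w\}]\log2$ for $t\ge w$. Hence $\mathrm{err}(\pi_{\rm rs})\to\bar\Delta\log2$ as $w\to\infty$, while $p_X(\bar\Delta)\le\bar\Delta\log2$.

### C. Other Losses and Targets

Let $\{(Y_t,X_t)\}$ be stationary with finite alphabets, and let $L$ be a loss function. As in [1], $H_L(Y|Z)$ denotes the Bayes risk of predicting $Y$ from $Z$. Define $\mathcal D_L(\rho)$ like $\mathcal D(\rho)$, with $H_L(Y_t|M)$ in place of $H(X_t|M)$. It bounds from below the error of every block code that uses $\rho$ nats per slot, including non-causal and signal-aware codes.

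**Theorem 3.** *Suppose that $0\le L\le1$ and that, for some lag $d\ge0$,*
$$
I\big(Y_t;(X_s)_{s\in\mathbb Z}\,\big|\,X_{t-d}\big)\le\epsilon^2. \tag{6}
$$
*Then every $\kappa$-fresh policy satisfies, for all $\rho\ge0$,*
$$
\limsup_{n\to\infty}\frac1n\sum_{t=1}^nH_L(Y_t|W_t)\le\mathcal D_L(\rho)+\sqrt{(\kappa\rho+\epsilon^2)/2}.
$$

*Proof.* See Appendix C. ∎

Condition (6) is an $\epsilon$-Markov condition in the sense of [2], imposed at one lag. It places no Markov assumption on the features. It holds with $\epsilon=0$ for the delayed response $Y_t=f(X_{t-d})$, which is used in [1] to explain non-monotonic error curves. The scheduler does not need to know $d$.

## IV. Single-source Scheduling without Knowledge of the Source

### A. A Universal Scheduler

Theorem 2 says that a compressible source can be tracked accurately. The next lemma gives the reverse implication: if *some* schedule tracks a source accurately, then the source is compressible.

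**Lemma 1.** *Let $R_1\subseteq\dots\subseteq R_N$ be random sets, independent of a stationary finite-alphabet source, with $R_t\subseteq[t-1]$. Put*
$$
e_N=\frac1N\sum_{t=1}^N\mathbb E[h(t|R_t)],\qquad r_N=\frac{\mathbb E|R_N|}{N}.
$$
*Then $p_X(\delta)\le(1+2r_N\delta)\,e_N$ for all $\delta\ge0$.*

*Proof.* See Appendix D. ∎

The difficulty is that $e_N$ measures uncertainty in a typical slot, whereas the sampled slots may be atypical. We run two copies of the schedule with independent random shifts. A slot sampled by one copy is typical for the other, so its feature costs at most $e_N$ nats on average to describe. The two copies compress each other, whatever the alphabet size.

**Theorem 4 (Main Result).** *For every stationary finite-alphabet source,*
$$
\frac{p_X(\bar\Delta)}{1+2\bar\Delta/\mu}\le\mathrm{err}_{\rm opt}\le\mathrm{err}(\pi_{\rm rs})\le\mathrm{err}(\pi_{\rm rs},Q^*)\le p_X(\bar\Delta). \tag{7}
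$$
*In particular, the pair $(\pi_{\rm rs},Q^*)$, which does not depend on $P$, satisfies*
$$
\mathrm{err}(\pi_{\rm rs},Q^*)\le\Big(5+2\sqrt2\,\frac\sigma\mu\Big)\mathrm{err}_{\rm opt}\le\Big(1+\frac{4\Delta^*}{\mu}\Big)\mathrm{err}_{\rm opt}. \tag{8}
$$

*Proof.* Under any policy, $|R_N|\le\max\{i\ge0:T_1+\dots+T_i\le N\}$. The elementary renewal theorem gives $\limsup_Nr_N\le1/\mu$. By Lemma 1,
$$
p_X(\delta)\le(1+2\delta/\mu)\,\mathrm{err}_{\rm opt}\quad\text{for all }\delta\ge0. \tag{9}
$$
This is the first inequality in (7). The next two follow from the optimality of $\mathrm{err}_{\rm opt}$ and of the Bayes receiver. The last follows from Theorems 1 and 2. Substituting (5) gives (8). ∎

For constant $T$, we have $\bar\Delta=2T-1$, and (7) yields
$$
\tfrac15\,p_X(2T-1)\le\mathrm{err}_{\rm opt}\le p_X(2T-1).
$$
The single-feature error curves of [1] can oscillate. With receiver memory, the optimal log-loss always stays within a fixed factor of a monotonic, concave curve.

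Theorem 4 also bounds the probability of guessing $X_t$ incorrectly. If some policy in $\Pi$ has time-average error probability $\epsilon$, then Fano's inequality gives $\mathrm{err}_{\rm opt}\le h_b(\epsilon)+\epsilon\log|\mathcal X|$, where $h_b$ is the binary entropy. The Bayes error probability is at most the conditional entropy. Under $\pi_{\rm rs}$, it is therefore at most this quantity times the factor in (8).

### B. Generate-at-will Scheduling

Algorithm 1 sends stale features, but only to randomize the generation times. Random waiting can serve the same purpose.

The policy $\pi_{\rm rw}(\Lambda,\lambda)$ sends fresh features at the times
$$
S_{i+1}=S_i+\max\{T_i,\Lambda\}+\omega_i,\qquad i\ge0.
$$
Here $S_0=0$, $T_0$ is a simulated copy of $T$, and the $\omega_i$ are i.i.d. with $\Pr(\omega_i=k)=\lambda(1-\lambda)^k$ for $k\ge0$.

**Theorem 5.** *The following hold for every stationary finite-alphabet source.*

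*(a) With $\Lambda=\lceil2\sqrt{\mathbb E[T^2]}\,\rceil$ and $\lambda=1/(3\Lambda)$, the policy $\pi_{\rm rw}$ is $900\Delta^*$-fresh. Hence*
$$\mathrm{err}(\pi_{\rm rw})\le(1+1800\Delta^*/\mu)\,\mathrm{err}_{\rm opt}.$$

*(b) If $T\ge2$ is constant, $\Lambda=T$, and $\lambda=1/T$, then $\pi_{\rm rw}$ is $(\mathrm e+1)T$-fresh. Hence $\mathrm{err}(\pi_{\rm rw})\le8.5\,\mathrm{err}_{\rm opt}$.*

*Proof.* See Appendix E. The constant in (a) is not optimized. ∎

### C. Limits of Universal Scheduling

Fix a positive integer variable $T^\circ$ with finite variance, and let $T=\nu T^\circ$ for an integer $\nu$. Increasing $\nu$ makes the slots shorter relative to the transmission times and leaves $\Delta^*/\mu$ unchanged.

**Theorem 6.** *For every $\eta>0$ and all sufficiently large $\nu$, the following hold.*

*(a) There is a finite family of stationary ergodic sources on a common finite alphabet, each with $\mathrm{err}_{\rm opt}>0$, such that every $\pi\in\Pi$ satisfies*
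$$
\mathrm{err}(\pi)\ge(1+\Delta^*/\mu-\eta)\,\mathrm{err}_{\rm opt}
$$
*on some member of the family.*

*(b) There is a finite family of stationary ergodic finite-alphabet processes $\{(Y_t,X_t)\}$, with binary $Y_t$, with the following property. For each member, some policy predicts $Y_t$ with time-average log-loss at most $\eta$. Yet every $\pi\in\Pi$ has time-average log-loss at least $\log2-\eta$ on some member.*

*Proof.* See Appendix F. ∎

By (8) and part (a), the best universal factor in this limit lies between $1+\Delta^*/\mu$ and $1+4\Delta^*/\mu$, for every distribution of $T^\circ$. For constant transmission times, it lies between $2.5$ and $5$. The minimum average AoI thus measures, up to a constant, what a scheduler can lose by not knowing the source. Part (b) shows that Theorem 4 does not extend to arbitrary targets.

## V. Multiple-source Scheduling

Suppose that $m$ stationary finite-alphabet sources share the channel, and that all packets have the same transmission time distribution. As in [1], each source has its own receiver, which uses only that source's features. The goal is to minimize the time average of $\sum_l\alpha_lH(X_{l,t}|W_{l,t})$ over signal-agnostic policies, where $\alpha_l>0$. Denote the optimal value by $\mathrm{err}_{\rm opt}^{(m)}$. Let $p_l$ be the AoI function of source $l$, with the convention $p_l(\infty)=H(X_{l,1})$.

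A vector $\mathbf k\in\{1,2,4,\dots,\infty\}^m$ is *feasible* if $\sum_l1/k_l\le1$. The policy $\pi_{\mathbf k}$ assigns every $k_l$-th block of Algorithm 1 to source $l$, with no block assigned twice. At the end of each of its blocks, source $l$ selects one of its last $k_lK$ features uniformly, provided that this many slots have elapsed. It appends the selected feature to a common queue. Define
$$
J(\mathbf k)=\sum_{l=1}^m\alpha_l\,p_l\big((k_l-1)K+\bar\Delta\big).
$$

**Theorem 7.** *For every feasible $\mathbf k$, the weighted error of $\pi_{\mathbf k}$ is at most $J(\mathbf k)$. Moreover,*
$$
\inf_{\mathbf k\ \rm feasible}J(\mathbf k)\le\Big(1+\frac{2(K+\bar\Delta)}{\mu}\Big)\mathrm{err}_{\rm opt}^{(m)}.
$$
*The factor is at most $1+8\Delta^*/\mu$, and at most $7$ for constant transmission times.*

*Proof.* See Appendix G. ∎

The factor does not depend on $m$. The sources enter the design only through the monotonic functions $p_l$, which are needed to choose $\mathbf k$.

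## VI. Conclusions

For log-loss prediction of a stationary finite-alphabet source with receiver memory, one randomized policy is within a channel-dependent factor of the best signal-agnostic policy. The optimal error is determined, within that factor, by the average AoI and the distortion-rate function. For short slots, the factor is best possible up to a multiple of four. The exact universal factor remains open. We have also not bounded the memory or computation that the receiver needs.

## VII. Appendix

Throughout, an information measure on $[n]$ is extended to all sets of positive integers by $F(R)=F(R\cap[n])$. We write $U_j=\{G_1,\dots,G_j\}$ and $U_0=\emptyset$.

### A. Proof of Theorem 1

*Part (a).* Take $F(R)=\max R$ on $[n]$. Then $F(t|V_t)\ge\Delta(t)$ and $F([n])=n$.

*Part (b).* The waiting times $S_j-jK$ are those of an initially empty D/G/1 queue. If $\sigma=0$, they are zero. Otherwise $K>\mu$, and they increase stochastically to the stationary waiting time. By Kingman's bound [17], its mean is at most $\sigma^2/(2(K-\mu))\le\sigma/\sqrt2$. Hence
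$$
\mathbb E[D_j-jK]\uparrow\theta,\qquad \mu\le\theta\le\mu+\sigma/\sqrt2.
$$

Let $a_j=\mathbb E[F(U_j)-F(U_{j-1})]\ge0$, so that $\sum_ja_j\le F([n])$. Since $G_j$ is uniform on block $j$ and independent of $U_{j-1}$,
$$
\sum_{t\in\text{block }j}\mathbb E[F(t|U_{j-1})]=Ka_j. \tag{10}
$$
For $t$ in block $j$, we have $R_t=U_k$ for some $k\le j-1$. By monotonicity,
$$
\begin{aligned}
F(t|R_t)&\le F(U_{j-1}\cup\{t\})-F(U_k)\\
&=F(t|U_{j-1})+\sum_{i<j}\mathbf 1\{D_i>t\}\,[F(U_i)-F(U_{i-1})].
\end{aligned}\tag{11}
$$
The delivery times are independent of the $G_i$. Packet $i$ contributes to the last sum in the $D_i-iK-1$ slots with $iK<t<D_i$. Summing (11) and using (10),
$$
\sum_{t\ge1}\mathbb E[F(t|R_t)]\le\sum_ia_i\big(K+\mathbb E[D_i-iK]-1\big)\le(K+\theta-1)F([n]). \tag{12}
$$

It remains to identify $K+\theta-1$ with $\bar\Delta$. With $G_0=0$ and $t$ in block $j$,
$$
\mathbb E[\Delta(t)]=t-\mathbb E[G_{j-1}]+\sum_{i<j}\mathbb E[G_i-G_{i-1}]\Pr(D_i>t).
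$$
For $j\ge2$, the term $t-\mathbb E[G_{j-1}]$ averages to $K$ over the block. Also $\mathbb E[G_i-G_{i-1}]=K$ for $i\ge2$. There is one packet per $K$ slots, and the delays increase stochastically to an integrable limit. The time average of the last sum therefore tends to $\theta-1$. Thus $\bar\Delta=K+\theta-1$. Finally, (5) follows from $K-1<\mu+\sigma/\sqrt2$, the bounds on $\theta$, and (1). ∎

### B. Proof of Theorem 2

For every description $M$ of $X^n$ and every fixed set $V\subseteq[n]$,
$$
h(t|V)\le H(X_t|M)+I(X_t;M|X_V).
$$
The last term is $F(t|V)$ for $F(R)=I(X_R;M)$. By (4),
$$
\sum_{t=1}^n\mathbb E[h(t|V_t)]\le\sum_{t=1}^nH(X_t|M)+\kappa I(X^n;M).
$$
Minimize over $M$, divide by $n$, and use the limit form of (3):
$$
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[h(t|V_t)]\le p_X(\kappa). \tag{13}
$$
Since $V_t\subseteq R_t$, part (a) follows.

For part (b), take $F(R)=\mathrm{KL}(P_R\|Q_R)$. By the chain rule, $F$ is monotonic and
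$$\mathbb E[-\log Q(X_t|X_V)]=h(t|V)+F(t|V).$$
Now apply (4) and (13).

Part (c) follows from (b) and the existence of a universal source code [16]. For completeness, list as $Q_1,Q_2,\dots$ all finite-order Markov chains on $\mathcal X$ with uniform initial distribution and positive rational transition probabilities. Set $Q^*=\sum_k2^{-k}Q_k$. Let $P$ have entropy rate $h_P$, and fix $\eta>0$. Approximating the conditional distribution of $P$ of a sufficiently high order gives an index $k$ with
$$\mathbb E[-\log Q_k(X^n)]\le n(h_P+\eta)+O(1).$$
Since $Q^*\ge2^{-k}Q_k$ and $H(X^n)\ge nh_P$, we get $\mathrm{KL}(P_{[n]}\|Q^*_{[n]})\le n\eta+O(1)$. The divergence rate is therefore zero. ∎

### C. Proof of Theorem 3

Fix a block length and a description admissible for $\mathcal D_L(\rho)$. Applying its channel independently to consecutive blocks gives, for every multiple $n$ of the block length, a description $M$ with $I(X^n;M)\le n\rho$ and no larger distortion.

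For $0\le L\le1$, the Bayes risk is 1-Lipschitz in total variation. For a fixed set $V\subseteq[n]$, Pinsker's and Jensen's inequalities give
$$
H_L(Y_t|X_V)\le H_L(Y_t|X_V,M)+\sqrt{I(Y_t;M|X_V)/2}.
$$
The first term on the right is at most $H_L(Y_t|M)$. Let $F(R)=I(X_R;M)$. For $d<t\le n$,
$$
I(Y_t;M|X_V)\le I(X_{t-d};M|X_V)+I(Y_t;M,X_V|X_{t-d})\le F(t-d|V)+\epsilon^2,
$$
where the last step uses data processing and (6). Take $V=V_{t-d}\subseteq R_t$ and average over the schedule and over $t$. Jensen's inequality and (4) give
$$
\frac1n\sum_{t=1}^nH_L(Y_t|W_t)\le\frac dn+\frac1n\sum_{t=1}^nH_L(Y_t|M)+\sqrt{(\kappa\rho+\epsilon^2)/2}.
$$
Let $n\to\infty$ and optimize the description. Since the loss is bounded, the restriction to multiples of the block length does not affect the limit superior. ∎

### D. Proof of Lemma 1

Draw $(R_1,\dots,R_N)$ and an independent uniform shift $\xi\in[N]$. Every integer $t$ has a unique representation $t=\xi+qN+\tau$ with $q\in\mathbb Z$ and $\tau\in[N]$. Define a periodic random set $C$ and sets $C_t$ by
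$$
t\in C\iff\tau\in R_N,\qquad C_t=\xi+qN+R_\tau.
$$
For fixed $t$, the phase $\tau$ is uniform and independent of $(R_1,\dots,R_N)$. Using the stationarity of the source, we obtain
$$
\Pr(t\in C)=r_N,\qquad\mathbb E[h(t|C_t)]=e_N,\qquad C_t\subseteq C\cap[t-N,t-1]. \tag{14}
$$

Let $(C',(C'_t)_t)$ be an independent copy of this construction. Both copies are independent of the source. For $n>N$, set
$$
A=(C\cup C')\cap[n],\qquad M=(A,X_A).
$$
Because $A$ is independent of the source, the chain rule gives
$$
I(X^n;M)=H(X_A|A)=\mathbb E\Big[\sum_{t\in A}h\big(t\,\big|\,A\cap[t-1]\big)\Big].
$$
For $N<t\le n$, both $C_t$ and $C'_t$ are contained in $A\cap[t-1]$. We condition each sampled feature on the *other* copy:
$$
\mathbf 1\{t\in A\}\,h(t|A\cap[t-1])\le\mathbf 1\{t\in C\}\,h(t|C'_t)+\mathbf 1\{t\in C'\}\,h(t|C_t).
$$
By independence of the copies and (14), the right side has expectation $2r_Ne_N$. Hence
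$$
I(X^n;M)\le N\log|\mathcal X|+2nr_Ne_N.
$$
Also $H(X_t|M)=\mathbb E[h(t|A)]\le\mathbb E[h(t|C_t)]=e_N$ for $N<t\le n$, so
$$
\sum_{t=1}^nH(X_t|M)\le N\log|\mathcal X|+ne_N.
$$
Substitute both bounds into (3) and let $n\to\infty$. ∎

### E. Proof of Theorem 5

The error bounds follow from the freshness bounds by Theorem 2(a) and (9).

Let $\tilde T_i=\max\{T_i,\Lambda\}$. Then $V_t=U_i$ for $S_i+\tilde T_i\le t<S_{i+1}+\tilde T_{i+1}$. Define
$$
\Theta=\tilde T_0+\omega_0+\tilde T_1,\qquad\psi(x)=\Pr(\Theta>x),\qquad f_i(x)=F(S_i+x|U_i).
$$
The variable $f_i(x)$ is determined by $S_1,\dots,S_i$. The process after $S_i$ is an independent copy of the process after $S_0$. Each slot $t<\tilde T_0$ contributes at most $F([n])$, so
$$
\sum_{t\ge1}\mathbb E[F(t|V_t)]\le\mathbb E[\tilde T_0]\,F([n])+\sum_{i\ge0}\sum_{x\ge\Lambda}\psi(x)\,\mathbb E[f_i(x)]. \tag{15}
$$
Let $b_j=F(U_j)-F(U_{j-1})\ge0$, so that $\sum_jb_j\le F([n])$.

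*Part (a).* We have $\Pr(T>\Lambda)\le1/4$ and $\mathbb E[\tilde T_0]\le3\Lambda/2$. Call slot $x$ *blocked* if $S_k<x<S_k+\tilde T_k$ for some $k\ge0$. In each unblocked slot, a packet is submitted with probability $\lambda$. Let $u(x)\le\lambda$ be the probability of a submission in slot $x\ge1$. For $x\ge\Lambda$,
$$
\Pr(x\text{ is blocked})\le\Pr(\tilde T_0>x)+\sum_{y=1}^{x-1}u(y)\Pr(\tilde T_0>x-y)\le\frac14+\lambda\,\mathbb E[\tilde T_0]\le\frac34.
$$
Thus $u(x)\ge1/(12\Lambda)$. By the renewal property, the double sum in (15) is at most
$$
12\Lambda\sum_{i\ge0}\sum_{x\ge\Lambda}\psi(x)u(x)\,\mathbb E[f_i(x)]=12\Lambda\,\mathbb E\Big[\sum_{0\le i<l}\psi(S_l-S_i)\,F(S_l|U_i)\Big].
$$
Monotonicity gives $F(S_l|U_i)\le b_{i+1}+\dots+b_l$ and $\psi(S_l-S_i)\le\psi((l-i)\Lambda)$. Each $b_j$ occurs in at most $k$ pairs with $l-i=k$. The double sum is therefore at most
$$12\Lambda\, F([n])\sum_{k\ge1}k\,\psi(k\Lambda).$$

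Since $\mathbb E[\tilde T_0^2]\le5\Lambda^2/4$ and $\mathbb E[\omega_0^2]\le18\Lambda^2$, Minkowski's inequality gives $\sqrt{\mathbb E[\Theta^2]}\le6.5\Lambda$. Consequently,
$$
\sum_{k\ge1}k\,\psi(k\Lambda)\le\tfrac12\mathbb E\big[(\Theta/\Lambda)^2+\Theta/\Lambda\big]\le24.5.
$$
So (4) holds with $\kappa=300\Lambda$. By (1), $\Lambda\le3\sqrt{\mathbb E[T^2]}\le3\Delta^*$.

*Part (b).* For $x\ge T$,
$$
\psi(x)\le(1-\lambda)^{x-2T+1}\le\mathrm eT\,\lambda(1-\lambda)^{x-T}=\mathrm eT\Pr(S_{i+1}-S_i=x).
$$
The double sum in (15) is at most $\mathrm eT\sum_i\mathbb E[b_{i+1}]\le\mathrm eT\,F([n])$. The first term of (15) equals $T\,F([n])$. ∎

### F. Proof of Theorem 6

We first bound the truncated AoI. For an integer $y\ge1$, let $\Delta^*_y=\mathbb E[\min\{T,y\}]+\beta_y$ be the quantity $\Delta^*$ computed for $\min\{T,y\}$. Note that $\beta_y\le y$. By monotone convergence, $\Delta^*_y\uparrow\Delta^*$.

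**Lemma 2.** *Every $\pi\in\Pi$ satisfies*
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[\min\{\Delta(t),2y\}]\ge\Delta^*_y-1.$$

*Proof.* The quantity $\min\{\Delta(t),2y\}$ counts the slots $v\in(t-2y,t]$ with $v>\max R_t$. Put $S_0=0$. A slot $v\in(S_{i-1},S_i]$ is counted at all times $t$ with $v\le t<\min\{D_i,v+2y\}$. The number of these times is at least $\min\{S_i-v,y\}+\min\{T_i,y\}$.

Let $i_n\le n$ be the first index with $S_i\ge n$, and let $g_i=\min\{S_i,n\}-\min\{S_{i-1},n\}$. Then $\sum_ig_i=n$, and
$$
\sum_{t\le n+2y}\min\{\Delta(t),2y\}\ge\sum_{i\le i_n}\Big[g_i\min\{T_i,y\}+\int_0^{g_i}\min\{x,y\}\,dx-g_i\Big].
$$
Since $g_i$ is independent of $T_i$, the first terms have total expectation $n\,\mathbb E[\min\{T,y\}]$. For the integrals,
$$
\int_0^{g}\min\{x,y\}\,dx\ge\beta_yg+\tfrac12\zeta(g),\qquad\text{where }\zeta(g)=(\min\{g,y\}-\beta_y)_+^2-\beta_y^2.
$$
The function $\zeta$ is non-decreasing, $|\zeta|\le y^2$, and $\mathbb E[\zeta(T)]=0$. For $2\le i<i_n$, we have $g_i\ge T_{i-1}$. Hence
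$$\sum_{i\le i_n}\zeta(g_i)\ge\sum_{i<i_n}\zeta(T_i)-3y^2.$$
The event $\{i<i_n\}=\{S_i<n\}$ is independent of $T_i$, so the sum on the right has mean zero. Divide by $n$ and let $n\to\infty$. ∎

In the rest of this appendix, entropies are in bits. We prove the theorem with errors that tend to zero with $\eta$, which is sufficient.

*Parameters.* Fix $\eta\in(0,1)$. By scaling, there is an integer $c\ge1$, independent of $\nu$, with $\Delta^*_{c\nu}\ge\Delta^*-\eta\mu$. Put $w=2c\nu\le2c\mu$ and $\gamma=\eta/(17c)$. Choose an integer $\ell$ with $(1-\gamma)^\ell\le\gamma$. Let $\mathcal Q$ be the set of integers in $(\mu,(1+\eta)\mu]$. As $\nu\to\infty$, the constants $c,\gamma,\ell$ stay fixed, while $\mu$ and $|\mathcal Q|$ tend to infinity.

*The sources.* There is one source for each $q\in\mathcal Q$. Let $Z_s$ be independent fair bits, and let $B_t$ be independent Bernoulli($\gamma$) flags. The key $\Gamma_t\in\{0,1\}^q$ is a new uniform word if $B_t=1$, and equals $\Gamma_{t-q}$ otherwise. The bits, flags, and new words are mutually independent. For a lag $d$ chosen below, define
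$$
\tilde X_t=\big(B_t,\ B_t\Gamma_t,\ \Gamma_t\oplus(Z_{t-q+1},\dots,Z_t)\big),\qquad X_t=\big(\tilde X_t,\ Z_{t-d-w+1},\dots,Z_{t-d}\big).
$$
Thus each bit first appears in *masked words*, and later appears unmasked in a *window* of length $w$. Each source is a stationary function of an i.i.d. process and is therefore ergodic. Zero padding gives a common alphabet. Since $B_t$ is independent of the past, $\mathrm{err}_{\rm opt}>0$.

*A policy that knows $q$.* Send $X_q,X_{2q},\dots$ through a first-come, first-served queue. From the first raised flag onward, the receiver knows the key of every delivered packet and decodes its bits. Since $q>\mu$, the packet delays are stochastically bounded by a finite random variable. Choose $d$ so large that, for all $q\in\mathcal Q$ and all large $t$, the window of $X_t$ has already been decoded with probability at least $1-1/w$. As $H(\tilde X_t)\le1+\gamma q+q$,
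$$
\mathrm{err}_{\rm opt}\le(1+\eta)^2\mu+2. \tag{16}
$$

*A policy that does not know $q$.* Fix $\pi\in\Pi$ and a horizon $n$. Let $R=R_n$, so that $\mathbb E|R|\le n/\mu+o(n)$. Draw $q$ uniformly from $\mathcal Q$, independently of the schedule. Reveal $q$ and all flags to the receiver, which can only reduce its error.

Slots $u<v$ *share a key* if $v-u$ is a multiple of $q$ and $B_{u+q}=B_{u+2q}=\dots=B_v=0$. A slot $t$ is *paired* if it shares a key with a slot in $R\setminus\{t\}$. An index $s$ is *leaked* if some $u\in R\cap[s,s+q-1]$ is paired or has $B_u=1$.

Condition on the schedule, $q$, and the flags. Let $\mathcal S_t$ be the set of unleaked indices among the newest $\min\{\Delta(t),w\}$ indices in the window of $X_t$. These indices occur in no delivered window. Every delivered masked word that involves one of them has a key that is neither displayed nor used in another delivered feature. Such words are independent and uniform, and are independent of $Z$ and of all other keys. Hence $Z_{\mathcal S_t}$ is independent of $X_{R_t}$. If $t$ is unpaired, the masked word of $X_t$ is also uniform and independent of $(Z,X_{R_t})$. The conditional entropy of $X_t$ is therefore at least
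$$q\,\mathbf 1\{t\text{ is unpaired}\}+|\mathcal S_t|.$$
Each index lies in $w$ windows, so averaging gives
$$
\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}\sum_{t\le n}H(X_t|W_t)\ge\sum_{t\le n}\Big(\mu\Pr(t\text{ unpaired})+\mathbb E[\min\{\Delta(t),w\}]\Big)-w\sum_{s\in\mathbb Z}\Pr(s\text{ leaked}). \tag{17}
$$

*Pairing is rare.* A slot $t$ can be paired only if one of the following holds:

1. One of the slots $t\pm kq$, $1\le k\le\ell$, lies in $R$.
2. The slot $t$ shares a key with $t+\ell q$ or with $t-\ell q$.

Given $q$ and the schedule, the second event has probability at most $2\gamma$. Thus
$$
\sum_{t\le n}\Pr(t\text{ paired})\le2\ell\,\mathbb E|R|+2\gamma n\le3\gamma n \tag{18}
$$
when $\nu$, and then $n$, are sufficiently large.

*Leaks are rare.* Leaks caused by a slot $u\in R$ with $B_u=1$, or with the second event above, have expected number at most $3\gamma\cdot2\mu\,\mathbb E|R|$. Any other leak of $s$ requires two points of $R$, both within distance $2(\ell+1)\mu$ of $s$, that differ by $kq$ for some $k\le\ell$. Let $n_s$ count the points of $R$ within this distance. A pair of points and a value of $k$ determine at most one $q$. Given $R$, the probability of such a leak is therefore at most
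$$
\min\{1,\ell n_s^2/|\mathcal Q|\}\le n_s\sqrt{\ell/|\mathcal Q|}.
$$
Since $\sum_sn_s\le(4\ell+5)\mu|R|$,
$$
\sum_s\Pr(s\text{ leaked})\le\Big(6\gamma+(4\ell+5)\sqrt{\ell/|\mathcal Q|}\Big)\mu\,\mathbb E|R|\le7\gamma n \tag{19}
$$
when $\nu$, and then $n$, are sufficiently large. The required size of $\nu$ in (18) and (19) depends on neither $\pi$ nor $d$.

*Part (a).* We have $3\gamma\mu+7\gamma w\le\eta\mu$. Combine (17)–(19) with Lemma 2, applied with $y=c\nu$. Because $\mathcal Q$ is finite, some $q\in\mathcal Q$ satisfies
$$
\mathrm{err}(\pi)\ge\mu+\Delta^*-2\eta\mu-1.
$$
The ratio of this bound to (16) tends to $1+\Delta^*/\mu$ as $\nu\to\infty$ and then $\eta\to0$.

*Part (b).* Use the features $\tilde X_t$ and the target $Y_t=Z_{t-d}$. The policy that knows $q$ has error at most $1/w$ bit, which tends to zero as $\nu\to\infty$. Under any fixed $\pi$, an unleaked bit is independent of the delivered features. By (19), the error is at least $1-7\gamma$ bit for some $q\in\mathcal Q$. ∎

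### G. Proof of Theorem 7

Assign blocks to the sources with finite $k_l$ in non-decreasing order of $k_l$. When source $l$ is reached, the assigned blocks form a union of residue classes modulo $k_l$ with density less than one. A free class therefore exists, and $\pi_{\mathbf k}$ is well defined.

At most one packet enters the queue per block. Every packet thus has expected delay at most $\theta=\bar\Delta-K+1$, and the delays are independent of the selected features. Move the time origin to the start of the first selection interval of source $l$. The derivation of (12), with block length $k_lK$, gives (4) with
$$\kappa=k_lK+\theta-1=(k_l-1)K+\bar\Delta.$$
Theorem 2(a) bounds the error of source $l$ by $p_l(\kappa)$. If $k_l=\infty$, its error is $p_l(\infty)$. This proves the first claim.

For the second claim, fix any policy and a horizon $N$. Let $e_l$ and $r_l$ be the quantities of Lemma 1 for source $l$, and let $r=\sum_lr_l$. By the elementary renewal theorem, $r\le1/\mu+o(1)$ as $N\to\infty$.

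If $r_l=0$, set $k_l=\infty$; in this case $e_l=p_l(\infty)$. Otherwise, let $k_l$ be the least power of two that is at least $r/r_l$. The vector $\mathbf k$ is feasible. For finite $k_l$, we have $r_lk_l\le2r$. Since $\bar\Delta\ge K$,
$$
r_l\big((k_l-1)K+\bar\Delta\big)\le2rK+r_l(\bar\Delta-K)\le r(K+\bar\Delta).
$$
Lemma 1 now gives
$$J(\mathbf k)\le\big(1+2r(K+\bar\Delta)\big)\sum_l\alpha_le_l.$$
Let $N\to\infty$ and take the infimum over policies. The two bounds on the factor follow from (5), and from $K=T$ and $\bar\Delta=2T-1$ when $T$ is constant. ∎
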